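\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\avg}{\mathrm{avg}}

\title{Minimax Quantizer Design for MDPs with Unbounded Spaces:\\ Sharp Rates and Constants for Finite Models and Quantized Q-Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how well a finite model with $M$ bins can approximate a Markov decision process (MDP) on $\R^n$ with Lipschitz data and a drift condition on $\|x\|^m$. For $m>1$, Bi\c{c}er, Kara and Y\"uksel obtained error bounds of order $M^{-(1-1/m)/n}$. We show that under the same hypotheses the optimal order is $M^{-1/n}$, both for the value function and for the resulting policy. More generally, we find the minimax order for every $m>0$ and every drift coefficient, including unstable systems. For $m>1$ we also compute the exact asymptotic minimax constant of the value error. For average cost this needs no further assumption. For discounted cost it is obtained in the worst case over initial laws of bounded moment, when the additive constant in the drift condition is not too small. In that setting, quantized Q-learning is worse than planning by a geometric factor of at most $2$, which equals $2$ in dimensions one and two.
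\end{abstract}

\section{Introduction}

A standard way to solve or learn an MDP with a continuous state space is to group the states into finitely many bins. On a compact subset of $\R^n$ with Lipschitz data, $M$ bins give an error of order $M^{-1/n}$. On an unbounded space, the bounds of \cite{BKY} have a smaller exponent, which depends on the number of available moments. This paper determines when unboundedness really slows the convergence, and what the best quantizer achieves.

\subsection{Related Literature}

Saldi, Y\"uksel and Linder \cite{SYL} proved asymptotic optimality of finite models on non-compact spaces, and gave rates and lower bounds on compact ones. Complexity lower bounds in the compact case go back to Chow and Tsitsiklis \cite{CT}. Kara, Saldi and Y\"uksel \cite{KSY} bounded the approximation error by an accumulated quantization loss, and identified the limit of quantized Q-learning with a finite model. Average cost counterparts are in \cite{KY}. Unbounded spaces have also been treated under other hypotheses: see \cite{DP} for Lipschitz models on locally compact spaces, \cite{PPP} for finite horizon problems, and \cite{JXY} for regret in controlled diffusions.

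The closest work is that of Bi\c{c}er, Kara and Y\"uksel \cite{BKY}. They combine a uniform grid with one overflow bin. Under a drift condition of order $m>1$ they obtain the rate $M^{-(1-1/m)/n}$ for discounted cost, average cost and Q-learning (their Theorems 2.6, 2.8 and 3.3). We know of no better rate under their hypotheses, and of no matching lower bound.

Several of our tools come from the quantization of a single random vector. That a moment of order $m>1$ gives mean distortion $O(M^{-1/n})$ is Pierce's lemma \cite{Pierce,GL}. Companding and dyadic shells are standard ways to prove such bounds; see for example \cite{DSS}. Our upper bounds on the order adapt these ideas. Localization to small cubes followed by H\"older's inequality comes from the proof of Zador's theorem \cite{GL}. Minimax scalar quantization under a moment constraint was studied in \cite{BV}. The covering constants we use are classical \cite{KT,Rogers}, as is the extreme point argument of Appendix \ref{app:rates}, which comes from the theory of widths \cite{Pinkus}.

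Distortion estimates only bound the control error from above. For the converse results we construct MDPs that satisfy the drift and Lipschitz conditions at every state and attain those bounds.

\subsection{Model and Cost Criteria}

The state space is $\R^n$ with the $\ell_1$ norm $\|\cdot\|$. As in \cite{BKY}, we work with a finite action set $\U$. A \emph{model} consists of $\U$, a cost $c(x,u)$ and a transition kernel $\T(\cdot|x,u)$. Let $\Gamma$ be the set of history dependent policies. For $\gamma\in\Gamma$ and $0<\beta<1$, put
\[
J_\beta(x_0,\gamma)=\E^\gamma_{x_0}\sum_{t\ge0}\beta^tc(X_t,U_t),\qquad
J_\avg(x_0,\gamma)=\limsup_{N\to\infty}\frac1N\,\E^\gamma_{x_0}\sum_{t<N}c(X_t,U_t).
\]
The infima over $\Gamma$ are $J^*_\beta(x_0)$ and $J^*_\avg(x_0)$. The normalized discounted occupation measure is
\[
\mu^\gamma_{x_0}=(1-\beta)\sum_{t\ge0}\beta^t\,\mathbb P^\gamma_{x_0}(X_t\in\cdot).
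\]
We use the convention $\|\mu-\nu\|_{TV}=\sup_{|f|\le1}|\int f\,d\mu-\int f\,d\nu|$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $n$, $\beta$, $x_0$ and the constants in the assumptions.

\subsection{Contributions}

{\bf (i)} Theorem \ref{thm:explicit} replaces the exponent $(1-1/m)/n$ of \cite[Theorem 2.6]{BKY} by $1/n$, with an explicit quantizer and an explicit constant. For a quadratic Lyapunov function, the number of bins needed for accuracy $\eps$ drops from order $\eps^{-2n}$ to order $\eps^{-n}$.
{\bf (ii)} Theorem \ref{thm:rates} gives matching upper and lower bounds on the value error and the policy loss, for every $m>0$ and every drift coefficient. It characterizes the parameters for which the compact space rate is attainable.
{\bf (iii)} Theorems \ref{thm:constant} and \ref{thm:avg} give the exact asymptotic minimax constants for discounted and average cost.
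{\bf (iv)} Theorem \ref{thm:learn} shows that quantized Q-learning and empirical model learning attain the same rates, and gives their exact constant. This quantifies the difference between planning and learning pointed out in \cite{BKY}.

\section{Sharp Error Bounds on Finite Model Approximations}

\subsection{Approximate Model Construction}

We use the construction of \cite{SYL,KSY}. An \emph{$M$-bin design} is a partition of $\R^n$ into at most $M$ nonempty Borel sets $B_i$, together with probability measures $\hat\pi_i$ on $\R^n$, called weights. We write $q(x)=i$ for $x\in B_i$. The weights are \emph{proper} if $\hat\pi_i(B_i)=1$ for all $i$. Our upper bounds use proper weights, and our lower bounds hold for all weights.

The finite model has cost and kernel
\[
\hat c(i,u)=\int c(x,u)\,\hat\pi_i(dx),\qquad \hat P(j|i,u)=\int\T(B_j|x,u)\,\hat\pi_i(dx).
\]
Let $\hat J_\beta$ be its optimal value function, and let $\hat\gamma$ be any minimizing selector in its optimality equation. Both are regarded as functions on $\R^n$ that are constant on bins.

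Like the quantizers behind the rates in \cite{BKY}, our designs depend on the model only through the constants in the assumptions. Some restriction of this kind is needed. Otherwise one could group the states by their optimal Q-values, which presupposes the solution.

\subsection{Sharp Error Bounds for the Discounted Cost Criterion}

Fix positive constants $\bar c,\alpha_c,\alpha_T,m,b$ and a constant $\rho\ge0$. Put $V(x)=\|x\|^m$.

\begin{assumption}\label{as:lip}
For all $x,x',u$ we have $0\le c(x,u)\le\bar c$ and
\[
|c(x,u)-c(x',u)|\le\alpha_c\|x-x'\|,\qquad \|\T(\cdot|x,u)-\T(\cdot|x',u)\|_{TV}\le\alpha_T\|x-x'\|.
\]
\end{assumption}

\begin{assumption}\label{as:drift}
For all $x,u$ we have $\int V(x')\,\T(dx'|x,u)\le\rho V(x)+b$.
\end{assumption}

Let $\mathcal M$ be the class of models, with any finite action set, that satisfy both assumptions. When $\beta\rho<1$, put
\[
C(x_0)=\frac{(1-\beta)V(x_0)+\beta b}{1-\beta\rho}.
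\]
For $m>1$ and $\rho<1$, the bound of \cite[Theorem 2.6]{BKY}, where $\rho$ is written $1-\alpha$, reads
\begin{equation}\label{eq:old}
|\hat J_\beta(x_0)-J^*_\beta(x_0)|\le\Big(\alpha_c+\frac{\beta\alpha_T\bar c}{1-\beta}\Big)\frac{(2n+1)\,C(x_0)^{1/m}}{(1-\beta)\,M^{(1-1/m)/n}}.
\end{equation}

We start from a variant of \cite[Theorem 3]{KSY} and \cite[Theorem 2.3]{BKY} in which the distance is truncated. Define
\[
D=\max\Big\{\frac{\bar c}{\alpha_c},\frac2{\alpha_T}\Big\},\qquad d(x,x')=\min\{\|x-x'\|,D\},\qquad \ell(x)=\int d(x,x')\,\hat\pi_{q(x)}(dx'),
\]
and
\[
K_\beta=\alpha_c+\frac{\beta\alpha_T\bar c}{2(1-\beta)}.
\]

\begin{lemma}\label{lem:basic}
Under Assumption \ref{as:lip}, every design satisfies
\[
\max\Big\{|\hat J_\beta(x_0)-J^*_\beta(x_0)|,\ \tfrac12\big(J_\beta(x_0,\hat\gamma)-J^*_\beta(x_0)\big)\Big\}\le\frac{K_\beta}{1-\beta}\sup_{\gamma\in\Gamma}\int\ell\,d\mu^\gamma_{x_0}.
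\]
If also Assumption \ref{as:drift} holds and $\beta\rho<1$, then $\int V\,d\mu^\gamma_{x_0}\le C(x_0)$ for all $\gamma$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:basic}.
\end{proof}

Our first theorem is a direct replacement for \eqref{eq:old}.

\begin{theorem}\label{thm:explicit}
Let $m>1$, $\beta\rho<1$ and $M=(2k-1)^n$ for an integer $k\ge1$. Put
\[
s=(m-1)\big(C(x_0)/n\big)^{1/m},\qquad t_j=s\big((1-j/k)^{-1/(m-1)}-1\big),\quad 0\le j<k.
\]
Round each coordinate toward zero to the set $\{\pm t_j\}$, and use point masses at the rounded values as weights. Then every model in $\mathcal M$ satisfies
\[
|\hat J_\beta(x_0)-J^*_\beta(x_0)|\le\frac{2K_\beta}{1-\beta}\Big(\frac m{m-1}\Big)^m\,\frac{n^{1-1/m}\,C(x_0)^{1/m}}{M^{1/n}}.
\]
The loss $J_\beta(x_0,\hat\gamma)-J^*_\beta(x_0)$ is at most twice this bound.
\end{theorem}
\begin{proof}
See Appendix \ref{app:explicit}.
\end{proof}

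We next allow all $m>0$ and $\rho\ge0$. The rate is governed by the effective moment
\[
\kappa=m\quad\text{if }\beta\rho<1,\qquad\qquad \kappa=m\,\frac{\log(1/\beta)}{\log\rho}\quad\text{if }\beta\rho\ge1.
\]
For $M\ge2$ define
\begin{equation}\label{eq:psi}
\psi(M)=\begin{cases}
M^{-1/n},&\kappa>1,\\
M^{-1/n}(\log M)^{1/n},&\kappa=1,\ \beta\rho<1,\\
M^{-1/n}(\log M)^{1+1/n},&\kappa=1,\ \beta\rho\ge1,\\
M^{-\kappa/n},&\kappa<1.
\end{cases}
\end{equation}

\begin{theorem}\label{thm:rates}
Let $m>0$, $\rho\ge0$, $x_0\in\R^n$ and $M\ge2$.
\begin{itemize}
\item[(i)] There is a partition with at most $M$ bins, depending only on $n$, $\kappa$ and $M$, such that for all proper weights and all models in $\mathcal M$,
\[
|\hat J_\beta(x_0)-J^*_\beta(x_0)|\lesssim\psi(M),\qquad J_\beta(x_0,\hat\gamma)-J^*_\beta(x_0)\lesssim\psi(M).
\]
\item[(ii)] There is a kernel $\T$ with two actions that has the following property. For every $M$-bin design there is a cost $c$ such that the model $(c,\T)$ is in $\mathcal M$ and
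\[
\hat J_\beta(x_0)-J^*_\beta(x_0)\gtrsim\psi(M),\qquad J_\beta(x_0,\gamma)-J^*_\beta(x_0)\gtrsim\psi(M)
\]
for every stationary policy $\gamma$ that is constant on bins.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix \ref{app:rates}.
\end{proof}

Thus the compact space rate $M^{-1/n}$ is attainable on $\mathcal M$ if and only if
\[
m>1\quad\text{and}\quad\beta^m\rho<1.
\]
Stability is not required. For example, the scalar system $X_{t+1}=aX_t+U_t+Y_t$ with Gaussian noise satisfies the drift condition for every $m>1$ and $\rho>|a|^m$, with a suitable $b$. With a bounded Lipschitz cost, it therefore admits the rate $1/M$ whenever $\beta|a|<1$.

\begin{remark}
Part (i) uses only the diameters of the bins. It holds on any Borel state space in $\R^n$, after intersecting the bins with that space. In part (ii) the kernel is fixed before the design. So knowledge of the kernel, and hence of the occupation measures, does not improve the order.
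\end{remark}

We turn to the constant. Let $v_n=2^n/n!$ be the volume of the unit ball. Let $N_{\rm ball}(t)$ be the least number of closed unit balls that cover $[0,t]^n$. Define, for $m>1$,
\[
\theta_n=v_n\lim_{t\to\infty}\frac{N_{\rm ball}(t)}{t^n},\qquad
Z_{n,m}=\frac m{(m-1)^{1-1/m}}\Big[\frac nm\,\mathrm{Beta}\Big(\frac nm,\,n-\frac nm\Big)\Big]^{1/n}.
\]
The number $\theta_n\ge1$ is the covering density of the $\ell_1$ ball. We have $\theta_1=\theta_2=1$, since the ball tiles in these dimensions. Rogers' bound $\theta_n\le n\log n+n\log\log n+5n$ for $n\ge3$ \cite{Rogers} shows that $\theta_n^{1/n}\to1$.

For $\rho<1$ put $C=b/(1-\rho)$, and let $\mathcal P_C$ be the set of laws $\nu$ with $\int V\,d\nu\le C$. By the drift condition, a state process started in this set of laws stays in it under every policy. The minimax error is
\[
\mathcal E_M=\inf_{M\text{-bin designs}}\ \sup_{\mathcal M}\ \sup_{\nu\in\mathcal P_C}\int|\hat J_\beta-J^*_\beta|\,d\nu.
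\]

\begin{theorem}\label{thm:constant}
Let $m>1$ and $\rho<1$. If
\begin{equation}\label{eq:room}
b^{1/m}\ge(m+1)D,
\end{equation}
then
\[
\lim_{M\to\infty}M^{1/n}\mathcal E_M=\frac{K_\beta}{1-\beta}\,\theta_n^{1/n}Z_{n,m}\,C^{1/m}.
\]
Without \eqref{eq:room}, the right side still bounds the upper limit.
\end{theorem}
\begin{proof}
See Appendix \ref{app:constant}.
\end{proof}

In the asymptotically optimal design, the radius of the bins near $x$ is proportional to $(m-1)C+V(x)$. So the bin size should be an affine function of the Lyapunov function. Condition \eqref{eq:room} is used only to fit an absorbing state of maximal cost into the extremal models.

\subsection{Sharp Error Bounds for the Average Cost Criterion}

Fix $0<\omega<1$. In place of Assumption \ref{as:drift} we impose the minorization and drift hypotheses of \cite[Theorem 2.8]{BKY}.

\begin{assumption}\label{as:avg}
There are a probability measure $\nu$ and a Borel function $W:\R^n\to[0,\infty)$ such that, for all $x,u$,
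\[
\T(\cdot|x,u)\ge\omega\nu,\qquad\int W(x')\,\T(dx'|x,u)\le W(x)-\|x\|^m+b.
\]
\end{assumption}

Let $\mathcal M_\avg$ be the class of models that satisfy Assumptions \ref{as:lip} and \ref{as:avg}. The optimal average costs of such a model and of its finite model do not depend on the initial state. We denote them by $j^*$ and $\hat j$, and put
\[
\mathcal E_M^\avg=\inf_{M\text{-bin designs}}\ \sup_{\mathcal M_\avg}|\hat j-j^*|,\qquad K_\avg=\alpha_c+\frac{\alpha_T\bar c}{2\omega}.
\]
Here no condition like \eqref{eq:room} is needed.

\begin{theorem}\label{thm:avg}
For every $m>0$ we have $\mathcal E_M^\avg\asymp\psi(M)$, where $\psi$ is given by \eqref{eq:psi} with $\rho=0$ and $\kappa=m$. For $m>1$,
\[
\lim_{M\to\infty}M^{1/n}\mathcal E_M^\avg=K_\avg\,\theta_n^{1/n}Z_{n,m}\,b^{1/m}.
\]
This limit is attained by designs for which $\limsup_M M^{1/n}\sup_{\mathcal M_\avg}(J_\avg(x_0,\hat\gamma)-j^*)$ is at most twice the same constant.
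\end{theorem}
\begin{proof}
See Appendix \ref{app:avg}.
\end{proof}

For instance, $Z_{1,2}=\pi$. For a scalar system with a second moment bound, the minimax error is therefore asymptotic to $\pi K_\avg\sqrt b/M$. The bound of \cite[Theorem 2.8]{BKY} in this case has order $\sqrt{b/M}$.

\section{Minimax Quantizer Design for Quantized Q-Learning and Empirical Model Learning}

\subsection{The Learning Algorithms and Their Limit}

Fix a partition. During exploration, the actions are drawn independently from a law $\gamma^*$ that charges every action. At time $t$, quantized Q-learning changes only the entry $(i,u)=(q(X_t),U_t)$, according to
\[
Q_{t+1}(i,u)=(1-\alpha_t)Q_t(i,u)+\alpha_t\Big(c(X_t,u)+\beta\min_vQ_t(q(X_{t+1}),v)\Big).
\]
Here $1/\alpha_t$ is one plus the number of visits to $(i,u)$ up to time $t$.

\begin{assumption}\label{as:explore}
Under $\gamma^*$ the state process is positive Harris recurrent, and its invariant law $\pi_{\gamma^*}$ charges every bin.
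\end{assumption}

The following is a special case of a result of Kara, Saldi and Y\"uksel.

\begin{theorem}[{\cite[Theorem 9]{KSY}}]\label{thm:KSY}
For a bounded cost and under Assumption \ref{as:explore}, $Q_t$ converges almost surely to the optimal Q-function of the finite model with weights $\hat\pi_i=\pi_{\gamma^*}(\cdot\,|B_i)$.
\end{theorem}

The empirical costs and transition frequencies converge to the same finite model \cite[Section 3.2]{BKY}. The results below therefore cover empirical model learning as well. In this section, $\hat J_\beta$ and $\hat\gamma$ refer to this limiting model.

\subsection{Sharp Error Analysis for Learning}

The learner chooses the partition but not the weights. For $\rho<1$ define
\[
\mathcal E_M^{\rm learn}=\inf_{\{B_i\}}\ \sup\ \sup_{\nu\in\mathcal P_C}\int|\hat J_\beta-J^*_\beta|\,d\nu.
\]
The infimum is over partitions with at most $M$ bins. The middle supremum is over the models in $\mathcal M$ and the laws $\gamma^*$ that satisfy Assumption \ref{as:explore}.

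Define $\theta_n'$ in the same way as $\theta_n$, with sets of diameter at most $2$ in place of unit balls. If $S$ is such a set and is closed, then $(S-S)/2$ lies in the unit ball. By the Brunn--Minkowski inequality $S$ has volume at most $v_n$. Hence $1\le\theta_n'\le\theta_n$.

\begin{theorem}\label{thm:learn}
\begin{itemize}
\item[(i)] Let $m>0$ and $\rho\ge0$, and use the partition of Theorem \ref{thm:rates}(i). For every model in $\mathcal M$ and every $\gamma^*$ satisfying Assumption \ref{as:explore}, the learned value error and policy loss at $x_0$ are $\lesssim\psi(M)$. The constant does not depend on $\gamma^*$ or $\pi_{\gamma^*}$.
\item[(ii)] Let $m>1$ and $\rho<1$. If \eqref{eq:room} holds, then
\[
\lim_{M\to\infty}M^{1/n}\mathcal E_M^{\rm learn}=\frac{2K_\beta}{1-\beta}\,(\theta_n')^{1/n}Z_{n,m}\,C^{1/m}.
\]
The limit is unchanged if $\gamma^*$ is required to be uniform. Without \eqref{eq:room}, the right side still bounds the upper limit.
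\end{itemize}
\end{theorem}
\begin{proof}
See Appendix \ref{app:learn}.
\end{proof}

Under \eqref{eq:room}, the ratio $\mathcal E_M^{\rm learn}/\mathcal E_M$ thus converges to $2(\theta_n'/\theta_n)^{1/n}$. This number is at most $2$, equals $2$ for $n\le2$, and tends to $2$ as $n\to\infty$.

\section{Concluding Remarks}

Under the hypotheses of \cite{BKY}, an unbounded state space costs nothing in the exponent, either in planning or in learning. The exponent falls below $1/n$ exactly when the effective moment $\kappa$ is less than one, and logarithmic factors appear at $\kappa=1$.

Some constants remain open. For the discounted error at one prescribed initial state, for the policy loss, and for $\kappa\le1$, we have determined the order but not the constant. We have also not determined the discounted constant when \eqref{eq:room} fails or when $\rho\ge1$.

\appendix

\section{Proof of Lemma \ref{lem:basic}}\label{app:basic}

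Differences of costs are at most $\bar c$, and total variation distances are at most $2$. So both Lipschitz bounds in Assumption \ref{as:lip} hold with $d(x,x')$ in place of $\|x-x'\|$. Put
\[
G(x,u)=c(x,u)+\beta\int\hat J_\beta(x')\,\T(dx'|x,u).
\]
The function $\hat J_\beta$ takes values in $[0,\bar c/(1-\beta)]$. Subtracting the midpoint of this interval gives $|G(x,u)-G(x',u)|\le K_\beta d(x,x')$. Since $\hat J_\beta(x)=\min_u\int G(x',u)\,\hat\pi_{q(x)}(dx')$, we get
\begin{equation}\label{eq:residual}
G(x,u)-\hat J_\beta(x)\ge-K_\beta\ell(x)\ \text{ for all }u,\qquad G(x,\hat\gamma(x))-\hat J_\beta(x)\le K_\beta\ell(x).
\end{equation}
For every policy, telescoping gives
\[
J_\beta(x_0,\gamma)-\hat J_\beta(x_0)=\E^\gamma_{x_0}\sum_{t\ge0}\beta^t\big(G(X_t,U_t)-\hat J_\beta(X_t)\big).
\]
Let $S$ be the right side of the inequality in the lemma. Then
\[
-S\le J^*_\beta(x_0)-\hat J_\beta(x_0)\le J_\beta(x_0,\hat\gamma)-\hat J_\beta(x_0)\le S,
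\]
which proves the first claim. The drift condition gives $\E^\gamma_{x_0}V(X_t)\le\rho^tV(x_0)+b\sum_{s<t}\rho^s$. Multiplying by $(1-\beta)\beta^t$ and summing proves the second. \qed

\section{Proof of Theorem \ref{thm:explicit}}\label{app:explicit}

The function $\phi(t)=1-(1+t/s)^{1-m}$ is increasing and concave on $[0,\infty)$, and $\phi(t_j)=j/k$. Set $t_k=\infty$. For $t_j\le t<t_{j+1}$, concavity gives $\phi'(t)(t-t_j)\le\phi(t)-\phi(t_j)\le1/k$. Therefore
\[
\ell(x)\le\frac1{(m-1)s^{m-1}k}\sum_{l=1}^n(s+|x_l|)^m.
\]
We have $\sum_l|x_l|^m\le V(x)$. By Minkowski's inequality and Lemma \ref{lem:basic},
\[
\int\sum_l(s+|x_l|)^m\,d\mu^\gamma_{x_0}\le\big(n^{1/m}s+C(x_0)^{1/m}\big)^m=m^mC(x_0).
\]
Hence $\int\ell\,d\mu^\gamma_{x_0}\le(\frac m{m-1})^mn^{1-1/m}C(x_0)^{1/m}/k$. Since $k\ge M^{1/n}/2$, Lemma \ref{lem:basic} finishes the proof. \qed

\section{Proof of Theorem \ref{thm:rates}}\label{app:rates}

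\textbf{Step 1: Tails of occupation measures.} Write $\mu=\mu^\gamma_{x_0}$. We claim that, uniformly in $\gamma$ and $R>0$,
\begin{equation}\label{eq:tail}
\mu(\|x\|\ge R)\lesssim R^{-\kappa}.
\end{equation}
For $\beta\rho<1$ this follows from Lemma \ref{lem:basic} and Markov's inequality.

For $\beta\rho\ge1$, put $\tilde V=V+b/(\rho-1)$. Then $\int\tilde V\,d\T(\cdot|x,u)\le\rho\tilde V(x)$. Since $\kappa\le m$ and $\rho^{\kappa/m}=1/\beta$, Jensen's inequality shows that $\beta^t\tilde V(X_t)^{\kappa/m}$ is a nonnegative supermartingale. Let $\sigma$ be the first time at which $\|X_t\|\ge R$, with $\beta^\infty=0$. Optional stopping gives
\[
\mu(\|x\|\ge R)\le\E\beta^\sigma\le\tilde V(x_0)^{\kappa/m}R^{-\kappa}.
\]

\textbf{Step 2: Proof of (i).} Let $k\ge2$ be an integer and $L=\lceil\log_2k\rceil$. Put $F_j=[-2^j,2^j)^n$, $A_0=F_0$ and $A_j=F_j\setminus F_{j-1}$. For $0\le j\le L$ let
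\[
k_j=\big\lceil k\,2^{-j(\kappa-1)/2}\big\rceil\ \text{ if }\kappa\ge1,\qquad k_j=\big\lceil k\,2^{-(L-j)(1-\kappa)/2}\big\rceil\ \text{ if }\kappa<1.
\]
Cut $F_j$ into $(4k_j)^n$ congruent half-open cubes. Those contained in $A_j$ partition $A_j$, and we take them as bins. The last bin is $\R^n\setminus F_L$. The number of bins is $O(k^n)$ if $\kappa\ne1$ and $O(k^n\log k)$ if $\kappa=1$.

For proper weights, $\ell\le n2^{j-1}/k_j$ on $A_j$, and $\ell\le D$ everywhere. By \eqref{eq:tail},
\[
\int\ell\,d\mu\lesssim\sum_{j=0}^L\frac{2^j\mu(A_j)}{k_j}+k^{-\kappa}\lesssim\sum_{j=0}^L\frac{2^{j(1-\kappa)}}{k_j}+k^{-\kappa}.
\]
The last expression is $\lesssim k^{-1}$ if $\kappa>1$, $\lesssim k^{-\kappa}$ if $\kappa<1$, and $\lesssim k^{-1}\log k$ if $\kappa=1$. If $\kappa=1$ and $\beta\rho<1$, then $m=1$ and $\sum_j2^j\mu(A_j)\le1+2C(x_0)$. In that case the middle expression is $\lesssim k^{-1}$.

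Take the largest $k$ that gives at most $M$ bins, and apply Lemma \ref{lem:basic}. For the finitely many $M$ with no such $k$, use a single bin. This proves (i).

\textbf{Step 3: A cost that the design cannot detect.} Let $\mathsf U_s$ be the uniform law on $(s,2s)^n$. Suppose that a probability measure $\mu$ satisfies $\mu\ge p_j\mathsf U_{s_j}$ for $j=1,\dots,L$, where $s_{j+1}\ge2s_j$. Put $k=\lceil(4M/L)^{1/n}\rceil$. We claim that for every $M$-bin design there is an $\alpha_c$-Lipschitz function $g$ with $|g|\le\bar c/2$ such that
\begin{equation}\label{eq:bump}
\int g\,d\hat\pi_i=\int_{B_i}g\,d\mu=0\ \text{ for all }i,\qquad\int|g|\,d\mu\gtrsim L\min_j\big(p_j\min\{1,s_j/k\}\big).
\end{equation}

Cut each cube $(s_j,2s_j)^n$, up to a Lebesgue null set, into $k^n$ congruent open cubes. This gives disjoint cubes $S_1,\dots,S_N$ with $N=Lk^n\ge4M$. Let
\[
g_l(x)=\min\{\bar c/2,\ \alpha_c\operatorname{dist}(x,\R^n\setminus S_l)\}.
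\]
For $a\in[-1,1]^N$, the function $g=\sum_la_lg_l$ is bounded by $\bar c/2$. It is $\alpha_c$-Lipschitz, because a segment joining two of the cubes contains a point that lies in neither.

The equalities in \eqref{eq:bump} are at most $2M$ homogeneous linear conditions on $a$. They define a nonempty polytope in $[-1,1]^N$. At an extreme point of this polytope, at least $N-2M\ge N/2$ coordinates equal $\pm1$. If $S_l\subset(s_j,2s_j)^n$, integration over the concentric cube of half the side gives
\[
\int g_l\,d\mu\ge p_j(2k)^{-n}\min\{\bar c/2,\ \alpha_cs_j/(4k)\}.
\]
Summing over the coordinates with $|a_l|=1$ proves \eqref{eq:bump}.

Now let $\mu$ be the occupation measure from $x_0$ of a kernel that does not depend on the action. Take $\U=\{-1,1\}$ and $c(x,u)=\bar c/2+ug(x)$. Then $\hat c\equiv\bar c/2$. For every stationary $\gamma$ that is constant on bins,
\[
\hat J_\beta(x_0)=J_\beta(x_0,\gamma)=\frac{\bar c}{2(1-\beta)},\qquad J^*_\beta(x_0)=\frac{\bar c/2-\int|g|\,d\mu}{1-\beta}.
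\]
It remains to find kernels for which the lower bound in \eqref{eq:bump} is $\gtrsim\psi(M)$.

For $\kappa=1$ we will use the following scales, with $s_1\ge1$ and $\Lambda\ge2$ fixed:
\begin{equation}\label{eq:scales}
L=\Big\lceil\frac{\log M}{2n\log\Lambda}\Big\rceil,\qquad s_j=s_1\Lambda^{j-1}.
\end{equation}
Then $k\asymp(M/\log M)^{1/n}$ and $s_j\le s_1M^{1/(2n)}\lesssim k$. Hence $\min\{1,s_j/k\}\gtrsim s_j/k$.

\textbf{Step 4: The case $\kappa>1$ or $\beta\rho<1$.} Let $s_1\ge1$ and $\eta=\min\{1,b(2n)^{-m}\}$. Put
\[
p_j=\frac{\eta\,s_j^{-m}}L,\qquad\T(\cdot|x,u)=\nu:=\sum_jp_j\mathsf U_{s_j}+\Big(1-\sum_jp_j\Big)\delta_0.
\]
Then $\int V\,d\nu\le b$, so the kernel satisfies both assumptions for every $\rho\ge0$. Also $\mu\ge\beta\nu$. We apply \eqref{eq:bump} with three choices.
\begin{itemize}
\item $L=1$ and $s_1=1$ give the order $M^{-1/n}$.
\item $L=1$ and $s_1=k$ give the order $k^{-m}\asymp M^{-m/n}$.
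\item For $m=1$, the scales \eqref{eq:scales} with $s_1=1$ and $\Lambda=2$ give the order $1/k\asymp(\log M/M)^{1/n}$.
\end{itemize}
These cover all parameters with $\kappa>1$ or $\beta\rho<1$.

\textbf{Step 5: The case $\beta\rho\ge1$ and $\kappa\le1$.} Put $\xi=\rho^{1/m}>1$, so that $\beta=\xi^{-\kappa}$. Define
\[
h=\max\{1,\|x_0\|,4\xi/\alpha_T\},\qquad R=2h+\frac h{\xi-1},\qquad p=\min\{1,b(3nR)^{-m}\}.
\]
Let $\nu$ spread mass $p$ uniformly on $(R,3R)^n$ and put the rest at $0$. Then $\int V\,d\nu\le b$. Let $P_x$ be the law of $\xi x-Y$, with $Y$ uniform on $[0,h]^n$. Set
\[
\chi(x)=\min\big\{1,(\min_lx_l/h-1)_+\big\},\qquad\T(\cdot|x,u)=\chi(x)P_x+(1-\chi(x))\nu.
\]
We have $\|P_x-P_{x'}\|_{TV}\le2\xi\|x-x'\|/h$, and $\chi$ is $(1/h)$-Lipschitz. So $\T$ has Lipschitz constant at most $(2\xi+2)/h\le\alpha_T$. If $\chi(x)>0$, then $0\le\xi x_l-Y_l\le\xi x_l$ for all $l$, and so $V(\xi x-Y)\le\rho V(x)$. This gives Assumption \ref{as:drift}.

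Since $\chi(x_0)=0$, the state $X_1$ has law $\nu$. On the event $X_1\in(R,3R)^n$, induction shows that all coordinates stay above $2h$ and that
\[
\xi^{-t}X_{t+1}=X_1-\sum_{i=1}^t\xi^{-i}Y_i,
\]
where the $Y_i$ are independent copies of $Y$. Indeed, the sum lies in $[0,h/(\xi-1)]^n$. Given this event and the $Y_i$, the right side is uniform on a cube of side $2R$ that contains $(R,2R)^n$. Thus, for $s=R\xi^t$ and every $t\ge0$,
\[
\mu\ge(1-\beta)\beta^{t+1}p\,2^{-n}\,\mathsf U_s\gtrsim s^{-\kappa}\,\mathsf U_s.
\]

If $\kappa<1$, take $L=1$ and let $s_1$ be the least such $s$ with $s\ge k$. Then \eqref{eq:bump} gives the order $k^{-\kappa}\asymp M^{-\kappa/n}$. If $\kappa=1$, use \eqref{eq:scales} with $s_1=R$ and with $\Lambda\ge2$ an integer power of $\xi$. This gives the order $L/k\asymp M^{-1/n}(\log M)^{1+1/n}$. \qed

\section{Proof of Theorem \ref{thm:constant}}\label{app:constant}

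We first prove three lemmas, which are also used in Appendices \ref{app:avg} and \ref{app:learn}. Throughout, $m>1$.

The \emph{size} of a bounded set has one of two meanings. For planning it is the circumradius, that is, the least radius of a closed ball containing the set. For learning it is the diameter. Let $N(t)$ be the least number of sets of size at most $1$ that cover $[0,t]^n$. Since $N(s)\le\lceil s/t\rceil^nN(t)$,
\begin{equation}\label{eq:tau}
\tau:=\lim_{t\to\infty}N(t)/t^n=\inf_{t>0}N(t)/t^n.
\end{equation}
We have $\tau=\theta_n/v_n$ for the circumradius and $\tau=2^n\theta_n'/v_n$ for the diameter.

Put
\[
r(x)=\frac{m-1+V(x)/C}m,\qquad I=\int r^{-n}\,dx.
\]
For $p>n/m$, radial integration gives
\[
\int r^{-p}\,dx=v_n\Big(\frac m{m-1}\Big)^p\big((m-1)C\big)^{n/m}\,\frac nm\,\mathrm{Beta}\Big(\frac nm,\,p-\frac nm\Big).
\]
Hence $I=v_nZ_{n,m}^nC^{n/m}$, and $\int r^{-n-1}\,dx=I$ as well. So $f=r^{-n-1}/I$ is a probability density with $\int rf\,dx=1$. Consequently
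\begin{equation}\label{eq:f}
\int Vf\,dx=C,\qquad\Big(\int f^{n/(n+1)}\,dx\Big)^{n+1}=I.
\end{equation}

\begin{lemma}\label{lem:cover}
As $\eps\to0$, the set $\{\eps r<D\}$ can be covered by at most $(\tau I+o(1))\eps^{-n}$ compact sets $S$, each of size at most $\eps\min_Sr$.
\end{lemma}
\begin{proof}
Fix an integer $j_0\ge0$, and cut $[-2^{j_0},2^{j_0}]^n$ into closed cubes $F$ of side $h$. Put $r_F=\min_Fr$. Cover each $F$ by $N(h/(\eps r_F))$ compact subsets of $F$ of size at most $\eps r_F$.

For $j>j_0$, we have $r\ge2^{(j-1)m}/(mC)$ on the closure of the shell $A_j$ of Appendix \ref{app:rates}. Intersecting this closure with a cubic grid covers it by $\lesssim1+\eps^{-n}2^{-jn(m-1)}$ sets of the required size. Only $O(\log(1/\eps))$ shells meet $\{\eps r<D\}$. By \eqref{eq:tau}, the upper limit of $\eps^n$ times the number of sets is at most
\[
\tau\sum_Fh^nr_F^{-n}+O\big(2^{-j_0n(m-1)}\big).
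\]
Let $h\to0$ and then $j_0\to\infty$.
\end{proof}

Put $\Delta=2C^{1/m}/(m+1)$, so that $\Delta<C^{1/m}$. A \emph{test law} is a probability measure $\nu=\nu_1\delta_{z_1}+\nu_2\delta_{z_2}$, with the two points specified and a zero weight allowed, such that
\[
\int V\,d\nu\le C,\qquad\|z_2\|\ge\Delta,\qquad\|z_1-z_2\|\ge\Delta.
\]

\begin{lemma}\label{lem:geom}
Let $\zeta>0$ and $\eps=\zeta M^{-1/n}$. Consider partitions with at most $M$ bins, along a sequence $M\to\infty$. Suppose that for each sufficiently large cube $\K=[-R,R]^n$, and all large $M$, there is a bounded function $\lambda:\K\to[0,\infty)$ such that:
\begin{itemize}
\item[(a)] the sets $B_i\cap\K$ have diameter $O(\eps)$;
\item[(b)] every nonempty $S\subset B_i\cap\K$ has size at most $\sup_S\lambda$;
\item[(c)] $\int\lambda\,d\nu\le\eps+O(\eps^2)$ for all test laws with $z_1,z_2\in\K$.
\end{itemize}
The constants may depend on $\K$, but not on $M$, $i$ or $\nu$. Then $\zeta^n\ge\tau I$.
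\end{lemma}
\begin{proof}
Fix $\eta>0$. If $R>C^{1/m}$, then $V>C$ outside $\K$. So the normalized restriction of $f$ to $\K$ has $V$-moment strictly less than $C$. Take $R$ large, cut $\K$ into a fine grid, and shrink each grid cube slightly about its center. Give each cube a probability $p_F$ proportional to the value of $f$ at its center, and put $V_F=\max_FV$.

By \eqref{eq:f} and the convergence of Riemann sums, we obtain a finite family of disjoint closed cubes $F$ of side $h$, invariant under $F\mapsto-F$, such that
\begin{equation}\label{eq:prior}
\sum_Fp_FV_F\le C,\qquad\Big(\sum_F(p_Fh)^{n/(n+1)}\Big)^{n+1}\ge I-\eta.
\end{equation}
We may also assume that $C^{1/m}-2nh\ge\Delta$ and that $V_F>C$ for some $F$. This family does not depend on $M$.

Put $\lambda_F=\sup_F\lambda$ and $\bar\lambda_F=(\lambda_F+\lambda_{-F})/2$. By (b), $\lambda_F>0$. By (b) and \eqref{eq:tau}, at least $\tau h^n\lambda_F^{-n}$ bins meet $F$. By (a), no bin meets two of the cubes when $M$ is large. Convexity of $t\mapsto t^{-n}$ now gives
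\begin{equation}\label{eq:count}
M\ge\tau\sum_Fh^n\lambda_F^{-n}\ge\tau\sum_Fh^n\bar\lambda_F^{-n}.
\end{equation}

Let $F,F'$ and $p\in[0,1]$ satisfy $V_{F'}>C$ and $pV_F+(1-p)V_{F'}\le C$. Pick $z\in F$ and $z'\in F'$ with $\|z'\|>C^{1/m}$. One of $\|z-z'\|$ and $\|z+z'\|$ is at least $\|z'\|$. Replacing $F'$ by $-F'$ if necessary, we may assume it is the first. Then $p\delta_{z_1}+(1-p)\delta_{z_2}$ is a test law for every $(z_1,z_2)$ in $F\times F'$ or in $(-F)\times(-F')$. Take suprema in (c) over each of these two products, and average. This yields
\[
p\bar\lambda_F+(1-p)\bar\lambda_{F'}\le\eps+O(\eps^2).
\]

Consider the polytope of probability vectors that satisfy the first inequality in \eqref{eq:prior}. Each extreme point is supported either on one cube, or on two cubes with $V_F<C<V_{F'}$. The last display covers both cases, the first with $p=1$. Hence $\sum_Fp_F\bar\lambda_F\le\eps+O(\eps^2)$. By H\"older's inequality, \eqref{eq:prior} and \eqref{eq:count},
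\[
I-\eta\le\Big(\sum_Fp_F\bar\lambda_F\Big)^n\sum_Fh^n\bar\lambda_F^{-n}\le\big(\eps+O(\eps^2)\big)^n\,\frac M\tau.
\]
Let $M\to\infty$ and then $\eta\to0$.
\end{proof}

We now define the extremal models. Let $\rho<1$, and suppose that $\rho=0$ or $\Delta\ge2D$. Given a test law $\nu$, put $g(x)=\min_j\|x-z_j\|$, and let $j(x)$ be the least minimizing index. Choose a point $w$ with $g(w)\ge D$. The \emph{test model} has one action and
\[
c(x)=\min\{\bar c,\alpha_cg(x)\},\qquad\T(\cdot|x)=(1-a(x))P_{j(x)}+a(x)\delta_w,
\]
where
\[
a(x)=\min\{1,\alpha_Tg(x)/2\},\qquad P_j=\rho\delta_{z_j}+(1-\rho)\nu.
\]

This model satisfies Assumption \ref{as:lip}. Only the kernel needs checking. If $P_{j(x)}=P_{j(x')}$, the total variation distance is at most $2|a(x)-a(x')|\le\alpha_T\|x-x'\|$. Otherwise $\Delta\ge2D$, and the segment from $x$ to $x'$ contains a point $x''$ equidistant from $z_1$ and $z_2$. There $a(x'')=1$, so the distance is at most
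\[
2(1-a(x))+2(1-a(x'))\le\alpha_T\big(\|x-x''\|+\|x''-x'\|\big)=\alpha_T\|x-x'\|.
\]

The set $\{z_1,z_2\}$ is absorbing and has zero cost. The point $w$ is absorbing and has cost $\bar c$. So $J^*_\beta(z_j)=0$ and $J^*_\beta(w)=H:=\bar c/(1-\beta)$. A finite model that misplaces $z_j$ sees both a positive cost and a leak toward $w$, and the next lemma measures the effect.

\begin{lemma}\label{lem:test}
Suppose that a design satisfies $\ell\le A\eps$ on a cube $\K$, and that $\eps$ is small enough. Then each $B_i\cap\K$ has diameter at most $2A\eps$. Moreover, there are points $y_i$, one for each bin that meets $\K$, such that every test model with $z_1,z_2,w\in\K$ satisfies
\[
\int\|z-y_{q(z)}\|\,\nu(dz)\le\frac{1-\beta}{K_\beta}\int(\hat J_\beta-J^*_\beta)\,d\nu+O(\eps^2).
\]
If $\hat\pi_i$ is a point mass, then $y_i$ is its atom. The threshold for $\eps$ and the constant depend only on $A$ and the parameters.
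\end{lemma}
\begin{proof}
For $z,z'\in B_i\cap\K$, the triangle inequality for $d$ gives $d(z,z')\le\ell(z)+\ell(z')\le2A\eps$. This proves the first claim when $2A\eps<D$.

Put $D_0=\min\{\bar c/\alpha_c,\,2/\alpha_T,\,\Delta/3\}$. Let $E_i$ be the closed ball of radius $D_0/2$ about a fixed point of $B_i\cap\K$. Markov's inequality gives $\hat\pi_i(E_i)=1-O(\eps)$. Let $y_i$ be the barycenter of $\hat\pi_i(\cdot\,|E_i)$. For small $\eps$, all of $E_i$ is within distance $D_0$ of every point of $B_i\cap\K$.

In the test model, the set $\{z_1,z_2,w\}\subset\K$ is absorbing. Lemma \ref{lem:basic} therefore gives $\hat J_\beta(z_j)=O(\eps)$ and $\hat J_\beta(w)=H-O(\eps)$. Put $e_j=\int\hat J_\beta\,dP_j=O(\eps)$. The function $G(x)=c(x)+\beta\int\hat J_\beta\,d\T(\cdot|x)$ is nonnegative. For $\|x-z_j\|\le D_0$ it equals
\[
\beta e_j+\Big(\alpha_c+\frac{\beta\alpha_T}2\big(\hat J_\beta(w)-e_j\big)\Big)\|x-z_j\|=\beta e_j+(K_\beta-O(\eps))\|x-z_j\|.
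\]
Let $i=q(z_j)$. Restricting the integral to $E_i$ and using Jensen's inequality, we get
\[
\hat J_\beta(z_j)=\int G\,d\hat\pi_i\ge\hat\pi_i(E_i)\Big(\beta e_j+(K_\beta-O(\eps))\|y_i-z_j\|\Big).
\]
Since $\hat J_\beta(z_j)=O(\eps)$, it follows that
\[
K_\beta\|y_i-z_j\|\le\hat J_\beta(z_j)-\beta e_j+O(\eps^2).
\]
Multiply by $\nu_j$ and sum over $j$. The claim follows from $\sum_j\nu_jP_j=\nu$ and $\int J^*_\beta\,d\nu=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:constant}]
Size means circumradius, so $(\tau I)^{1/n}=\theta_n^{1/n}Z_{n,m}C^{1/m}$. Write $\eps=\zeta M^{-1/n}$.

\textbf{Step 1: Upper bound.} Let $\zeta^n>\tau I$. For large $M$, Lemma \ref{lem:cover} gives at most $M$ sets. Take a circumcenter of each, the nearest neighbor partition of these points, and point masses at them as weights. Then $\ell\le\eps r$ on all of $\R^n$, since $\ell\le D$. By Lemma \ref{lem:basic},
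\[
|\hat J_\beta(x)-J^*_\beta(x)|\le\frac{K_\beta\,\eps}{1-\beta}\cdot\frac{m-1+C(x)/C}m.
\]
For $\nu\in\mathcal P_C$ we have $\int C(x)\,\nu(dx)\le C$. Hence $\mathcal E_M\le K_\beta\eps/(1-\beta)$.

For the converse, assume \eqref{eq:room}. Suppose that, along a sequence $M\to\infty$, some designs have worst case error at most $K_\beta\eps/(1-\beta)$. We must show that $\zeta^n\ge\tau I$. Fix $\K=[-R,R]^n$ with $R\ge2D$.

\textbf{Step 2: Localization.} For $z\in\K$ put $p=\min\{1,b/V(z)\}$, with $p=1$ if $z=0$. Let $\nu=p\delta_z+(1-p)\delta_0$, which lies in $\mathcal P_C$. The one-action model with $\T(\cdot|x)=\nu$ and $c(x)=(\bar c/D)\,d(x,z)$ belongs to $\mathcal M$. In this model,
\begin{equation}\label{eq:local}
(1-\beta)\int(\hat J_\beta-J^*_\beta)\,d\nu=\int\big(\hat c(q(x))-c(x)\big)\,\nu(dx)\ge\frac{\bar c}D\big(p\,\ell(z)-(1-p)\ell(0)\big).
\end{equation}
The left side is at most $K_\beta\eps$. Taking $z=0$ gives $\ell(0)=O(\eps)$. Since $p$ is bounded below on $\K$, we then get $\ell=O(\eps)$ uniformly on $\K$.

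\textbf{Step 3: The test models satisfy the drift condition.} Since $C\ge b$, condition \eqref{eq:room} gives $\Delta\ge2D$. Given a test law, take $w=-Dz_1/\|z_1\|$, or any point of norm $D$ if $z_1=0$. Then $w\in\K$, $g(w)\ge D$ and $V(w)=D^m<b$. So the drift condition holds wherever $a(x)=1$.

Now let $a=a(x)<1$, $j=j(x)$ and $s=\|z_j\|$. Then $\|x-z_j\|\le aD$, and convexity gives $V(x)\ge s^m-maDs^{m-1}$. Also $\int V\,dP_j\le\rho s^m+b$. Therefore
\[
\int V\,d\T(\cdot|x)-\rho V(x)-b\le a\big[\rho(mDs^{m-1}-s^m)+D^m-b\big].
\]
The maximum of $mDs^{m-1}-s^m$ over $s\ge0$ is $(m-1)^{m-1}D^m$. Since $(m-1)^{m-1}+1\le(m+1)^m$, the bracket is nonpositive by \eqref{eq:room}. So the test model belongs to $\mathcal M$.

\textbf{Step 4: Conclusion.} By Step 2, Lemma \ref{lem:test} applies. Put $\lambda(z)=\|z-y_{q(z)}\|$. Condition (a) of Lemma \ref{lem:geom} is the first claim of Lemma \ref{lem:test}. Condition (b) holds by the definition of the circumradius. Condition (c) follows from the second claim and Step 3, because test laws lie in $\mathcal P_C$. Hence $\zeta^n\ge\tau I$.
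\end{proof}

\section{Proof of Theorem \ref{thm:avg}}\label{app:avg}

\textbf{Step 1: Reduction to discounted cost.} We use the classical reduction under minorization; see \cite{Ross}. Put $\beta=1-\omega$ and write $\T=\omega\nu+\beta\T'$. Let $h$ and $\hat h$ be the optimal $\beta$-discounted values of $(c,\T')$ and of its finite model. Both take values in $[0,\bar c/\omega]$, and
\[
\omega\int h\,d\nu+h(x)=\min_u\Big\{c(x,u)+\int h\,d\T(\cdot|x,u)\Big\}.
\]
The function $\hat h$ satisfies the corresponding equation for the finite model. These are average cost optimality equations with bounded solutions. Therefore
\begin{equation}\label{eq:reduce}
j^*=\omega\int h\,d\nu,\qquad\hat j=\omega\int\hat h\,d\nu.
\end{equation}

\textbf{Step 2: Upper bounds.} The function $G(x,u)=c(x,u)+\int\hat h\,d\T(\cdot|x,u)$ is $K_\avg$-Lipschitz in $x$ with respect to $d$. So \eqref{eq:residual} holds with $\hat j+\hat h$ and $K_\avg$ in place of $\hat J_\beta$ and $K_\beta$. Let $\mu_N^\gamma$ be the average of the laws of $X_0,\dots,X_{N-1}$. Telescoping as in Appendix \ref{app:basic} gives
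\[
\max\Big\{|\hat j-j^*|,\ \tfrac12\big(J_\avg(x_0,\hat\gamma)-j^*\big)\Big\}\le K_\avg\sup_\gamma\limsup_{N\to\infty}\int\ell\,d\mu_N^\gamma.
\]
Summing the drift inequality gives $\int V\,d\mu_N^\gamma\le b+W(x_0)/N$. Step 2 of Appendix \ref{app:rates} now gives $\mathcal E_M^\avg\lesssim\psi(M)$.

For $m>1$, take $C=b$ and the design with $\ell\le\eps r$ from Step 1 of the proof of Theorem \ref{thm:constant}. The right side above is then at most $K_\avg\eps$. This gives the stated constants as upper bounds.

\textbf{Step 3: Lower bound on the order.} The kernels $\T\equiv\nu$ in Step 4 of Appendix \ref{app:rates} satisfy Assumption \ref{as:avg} with $W=V$. Apply \eqref{eq:bump} with $\mu=\nu$, and take $c(x,u)=\bar c/2+ug(x)$. Then $\hat j-j^*=\int|g|\,d\nu\gtrsim\psi(M)$.

\textbf{Step 4: Lower bound on the constant.} Let $m>1$ and $\eps=\zeta M^{-1/n}$. Suppose that, along a sequence $M\to\infty$, some designs have worst case error at most $K_\avg\eps$. Fix $\K=[-R,R]^n$ with $R\ge2D$. The models used in \eqref{eq:local} lie in $\mathcal M_\avg$, and the middle term of \eqref{eq:local} equals $\hat j-j^*$. So $\ell=O(\eps)$ on $\K$.

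We use the test models $(c,\T')$ with discount factor $1-\omega$, kernel Lipschitz constant $\alpha_T/(1-\omega)$, $\rho=0$ and $C=b$. For these parameters $K_\beta$ equals $K_\avg$, and $D$ and $\ell$ do not increase. Let $e$ be a unit vector. At least one of the points $0,\pm2De$ is at distance at least $D$ from both $z_1$ and $z_2$, and we take it as $w$.

Put $\T=\omega\nu+(1-\omega)\T'$, where $\nu$ is the test law. This kernel is $\alpha_T$-Lipschitz and dominates $\omega\nu$. To check the drift condition, let
\[
W=V+\omega^{-1}V(w)\,\mathbf 1_{\R^n\setminus\{z_1,z_2\}}.
\]
At $x=z_j$ we have $\T(\cdot|x)=\nu$ and $\int W\,d\nu\le b=W(x)-V(x)+b$. At any other $x$, the law $\T(\cdot|x)$ is a mixture of $\nu$ and $\delta_w$ with weight at most $1-\omega$ on $w$. Hence
\[
\int W\,d\T(\cdot|x)\le b+(1-\omega)(1+\omega^{-1})V(w)\le b+\omega^{-1}V(w)=W(x)-V(x)+b.
\]
So $(c,\T)\in\mathcal M_\avg$, and \eqref{eq:reduce} gives $(1-\beta)\int(\hat h-h)\,d\nu\le K_\avg\eps$. Lemma \ref{lem:test} now verifies the hypotheses of Lemma \ref{lem:geom} for the circumradius, with $\lambda(z)=\|z-y_{q(z)}\|$. Therefore $\zeta\ge\theta_n^{1/n}Z_{n,m}b^{1/m}$. \qed

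\section{Proof of Theorem \ref{thm:learn}}\label{app:learn}

The learned weights are proper, so (i) follows from Theorems \ref{thm:KSY} and \ref{thm:rates}(i). For (ii), size means diameter, so $(\tau I)^{1/n}=2(\theta_n')^{1/n}Z_{n,m}C^{1/m}$. Write $\eps=\zeta M^{-1/n}$.

\textbf{Step 1: Upper bound.} Let $\zeta^n>\tau I$. Make the sets of Lemma \ref{lem:cover} disjoint, and add the complement of their union as one more bin. For large $M$ there are at most $M$ bins, and $\ell\le\eps r$ for all proper weights. As in the proof of Theorem \ref{thm:constant}, $\mathcal E_M^{\rm learn}\le K_\beta\eps/(1-\beta)$.

For the converse, assume \eqref{eq:room}. Suppose that, along a sequence $M\to\infty$, some partitions have worst case error at most $K_\beta\eps/(1-\beta)$ under uniform exploration. Fix $\K=[-R,R]^n$ with $R\ge2D$. We verify the hypotheses of Lemma \ref{lem:geom} for
\[
\lambda(z)=\sup\{\|z-z'\|:z'\in B_{q(z)}\cap\K\}.
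\]
Condition (b) is immediate.

\textbf{Step 2: Condition (a).} Let $z,z'\in B_i\cap\K$. Take a law that charges every bin and has $V$-moment at most $b$; one exists because most of the mass can be put at $0$. Use it as a constant kernel, with one action and cost $(\bar c/D)\,d(\cdot,z)$. This model is in $\mathcal M$ and satisfies Assumption \ref{as:explore}. In it,
\[
\hat J_\beta(z)=\hat J_\beta(z'),\qquad J^*_\beta(z')-J^*_\beta(z)=(\bar c/D)\,d(z,z').
\]
Each point of $\K$ has mass at least $\min\{1,C(nR)^{-m}\}$ under some law in $\mathcal P_C$. Hence $|\hat J_\beta-J^*_\beta|=O(\eps)$ on $\K$, and so $d(z,z')=O(\eps)$. This proves (a).

\textbf{Step 3: Reduction of (c) to point mass weights.} Take a test law $\nu$ with $z_1,z_2\in\K$, and the test model from Step 3 of the proof of Theorem \ref{thm:constant}. By (a), the points $z_1,z_2,w$ lie in three different bins when $M$ is large. Let $z_j'\in B_{q(z_j)}\cap\K$ be arbitrary. Choose $y_i\in B_i$ for every $i$, with
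\[
y_{q(z_j)}=z_j',\qquad y_{q(w)}=w,\qquad y_i\in\K\ \text{ whenever $B_i$ meets $\K$}.
\]
Let $\hat J^0$ be the value of the finite model with weights $\delta_{y_i}$. By (a), this design has $\ell=O(\eps)$ on $\K$. Suppose that
\begin{equation}\label{eq:dirac}
\int|\hat J^0-J^*_\beta|\,d\nu\le\frac{K_\beta\,\eps}{1-\beta}.
\end{equation}
Then Lemma \ref{lem:test} gives $\sum_j\nu_j\|z_j-z_j'\|\le\eps+O(\eps^2)$, uniformly in all these choices. Taking the supremum over $z_1',z_2'$ gives (c), and hence $\zeta^n\ge\tau I$.

\textbf{Step 4: Proof of \eqref{eq:dirac}.} Let $\varphi_\eta$ be the mixture of $\delta_w$, with weight $1-\eta$, and the uniform law on $\{y_i\}$, with weight $\eta$. Add to the test model $N$ identical actions with cost $\bar c$ and kernel $\varphi_\eta$. Since $V(w)<b$, the enlarged model is in $\mathcal M$ for small $\eta>0$.

Under uniform exploration, the state kernel dominates $\frac N{N+1}\varphi_\eta$. By this Doeblin condition the chain is positive Harris recurrent. Its invariant law charges every bin and is within $2/(N+1)$ of $\varphi_\eta$ in total variation. So Assumption \ref{as:explore} holds, and the error of the enlarged model under $\nu$ is at most $K_\beta\eps/(1-\beta)$.

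The number of copies of an action does not affect the Bellman operators. As $N\to\infty$, the learned weights converge in total variation to $\varphi_\eta(\cdot\,|B_i)=\delta_{y_i}$. Next let $\eta\to0$. In both limits the Bellman operators are $\beta$-contractions that converge uniformly on functions with values in $[0,H]$, so their fixed points converge uniformly.

At $\eta=0$ the added action costs $\bar c$ and leads to $w$. The functions $J^*_\beta$ and $\hat J^0$ of the one-action model are at most $H=\bar c+\beta H$, and both equal $H$ at $w$. They therefore also solve the Bellman equations with the added action, so they are the limiting value functions. This proves \eqref{eq:dirac}. \qed

\end{document}
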